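# How Private Can a Secret Matrix Be? Sharp Asymptotic Limits for Uniform Linear Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAUnTLeSS framework of Xiao and Devadas protects a data matrix $X$ by releasing $XW$ for a secret random key $W$. Its authors ask which key distribution gives the best differential privacy. We answer this question asymptotically, over all data-independent keys.

Let $X$ be $n\times n$ with least singular value at least $\tau$, and let one row change by at most $\mathcal B$. Fix $\epsilon>0$ and $K\in(1,\infty]$, and let $e^{-n^{1/20}}\le\delta\le1/2$. As $n\to\infty$, the largest ratio $\mathcal B/\tau$ at which a key of rank $n$ and condition number at most $K$ can be $(\epsilon,\delta)$-private is
$$(1+o(1))\,\frac{\mu(\epsilon,\delta)}{\sqrt{2n}}\sqrt{\frac{3}{1+\pi^2/\log^2K}},$$
where $\mu(\epsilon,\delta)$ is the calibration of the Gaussian mechanism. Thus the square Gaussian key can be beaten by a factor of $\sqrt3$ and no more. Condition number $9.23$ already matches its privacy, although its own condition number is of order $n$.

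We also find the optimum for every rank proportional to $n$ and every limiting distribution of singular values. For finite $K$, the optimal key is explicit and is built from the circular orthogonal ensemble. The converse is a single efficient test that needs no knowledge of the key distribution.

## 1 Introduction

A user who outsources training can transform all samples with one secret map and let the server learn on the result. Xiao and Devadas [XD21] develop this idea as an alternative to homomorphic encryption. Its basic step is $X\mapsto XW$, where the rows of $X$ are samples and $W$ is a random matrix. An invertible $W$ preserves every generalized linear model, and no noise is added.

Theorem 2 of [XD21] gives a differential privacy (DP) guarantee for this step. It applies to square data whose singular values are bounded below, and to keys made of independent spherically symmetric vectors. That paper leaves three related issues open:

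- Section 4.2 asks how the key distribution should be chosen.
- Appendix C shows that heavy tails give arbitrarily strong privacy for diagonal data. It states, without proof, that this fails in general.
- Section 5.2 observes that ill-conditioned keys harm training, and discards them. The best privacy available at a given condition number is not determined.

The sharpest existing analyses concern Gaussian keys [BBDS12, She19, LSS+25]. They do not say whether another key does better.

We resolve all three issues in high dimension. The best achievable privacy is determined by the rank of the key and by the density $\nu$ of the logarithms of its singular values. At full rank, the squared privacy parameter, relative to a square Gaussian key, is
$$\frac13+\frac{\pi^2}{3}\int\nu(x)^3\,dx .$$
The second term can be reduced by spreading the spectrum. No key removes the first.

### 1.1 Challenges

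**Arbitrary Keys:** A key may have dependent entries, no density and no moments, so a converse cannot start from a likelihood ratio. Our test works for each fixed key, using only the randomness of the direction in which a sample changes.

**Correlated Singular Values:** Prescribing the overall spectrum does not specify a good key. Independent singular values give a matrix density that is singular wherever two of them meet. We use singular values whose repulsion cancels these singularities.

**Small Failure Probability:** A central limit theorem gives an additive error that is too large for the usual choices of $\delta$. Both of our bounds have additive error $\exp(-\Omega(n^{1/15}))$.

### 1.2 Paper Organization and Contributions

Section 2 shows that no key with independent spherically symmetric columns beats the Gaussian key asymptotically. Section 3 states the optimum over all keys (Theorems 1 and 2) and describes the optimal key and test. Section 4 gives the privacy analysis, with the longer proofs in the appendices. Section 5 compares the optimum with existing keys and applies it to covariance release. Section 6 discusses related works, and Section 7 concludes.

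## 2 Warm-up: Independent Columns

### 2.1 Setup and Calibration

A *dataset* is a matrix $X\in\mathbb R^{n\times n}$ with least singular value at least $\tau$. In [XD21] this bound is enforced by preprocessing; here it is an assumption on the matrix being multiplied. Two datasets are *adjacent* if they differ in one row, by at most $\mathcal B$ in Euclidean norm. We call $\eta=\mathcal B/\tau$ the *sensitivity*.

A *key* is a random real matrix $W$ with $n$ rows whose law does not depend on $X$. It may have any number of columns.

**Definition 1 (Tolerance).** *A key is $(\epsilon,\delta)$-DP at sensitivity $\eta$ if*
$$\Pr(X'W\in\mathcal A)\le e^\epsilon\Pr(XW\in\mathcal A)+\delta$$
*for all adjacent $X,X'$ and measurable $\mathcal A$. Its tolerance $\eta^*(W)$ is the supremum of such $\eta$.*

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The privacy curve of a Gaussian shift of size $m$ is [BW18, DRS22]
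$$\Delta(m)=\max_z\big[\Phi(m-z)-e^\epsilon\Phi(-z)\big]=\int_0^m\varphi\Big(\frac\epsilon r-\frac r2\Big)dr. \tag{1}$$
The maximum is attained at $z=\epsilon/m+m/2$. Define $\mu=\mu(\epsilon,\delta)$ by $\Delta(\mu)=\delta$.

**Standing assumptions.** Throughout, $n\to\infty$, $\epsilon>0$ is fixed, and $e^{-n^{1/20}}\le\delta\le1/2$. Logarithms are natural. We put $t=n^{1/15}$, so that $e^{-ct}=o(\delta)$ for every $c>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-t})$. Constants may depend on parameters declared fixed.

**Lemma 1.** *We have $cn^{-1/40}\le\mu\le C$. For $m\le\mu$ and $0<\theta\le1$,*
$$\Delta((1+\theta)m)\ge(1+c\theta)\Delta(m).$$

*Proof.* We have $\mu\le\mu(\epsilon,1/2)$. The inequality $\delta\le\Phi(\mu/2-\epsilon/\mu)$ gives $\epsilon/\mu-\mu/2\le\sqrt{2\log(1/\delta)}$, which is the lower bound on $\mu$. The integrand in (1) is an increasing function times $e^{-r^2/8}$. Its integral over $[m,(1+\theta)m]$ is therefore at least $\theta e^{-\mu^2/2}\Delta(m)$. ∎

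The next lemma, proved in Appendix A, supplies all our Gaussian approximations. In it, $Z$ is a standard normal variable on an extension of the probability space.

**Lemma 2.** *(a) Let $N=\Theta(n)$, $|b_i|\le M$ and $\sigma^2=N^{-1}\sum_{i\le N}b_i^2$. For independent standard normal $g_i$, there is a $Z$ such that w.o.p.*
$$(2N)^{-1/2}\sum_ib_i(g_i^2-1)=\sigma Z+O(Mn^{-1/5}).$$

*(b) Let $B\in\mathbb R^{n\times n}$ be symmetric and traceless, with $\|B\|\le M$ and $\sigma^2=\operatorname{tr}(B^2)/n$. Let $U$ be Haar orthogonal and let $u,v$ be unit vectors. There is a $Z$ such that w.o.p.*
$$\sqrt{n/2}\;v^TUBU^Tu=\varrho\,\sigma Z+O(Mn^{-1/5}),\qquad \varrho^2=\tfrac12\big(1+(u^Tv)^2\big).$$

### 2.2 The Radial Distribution Does Not Help

**Proposition 1.** *If $W$ has $d'=\Theta(n)$ independent, spherically symmetric, nonzero columns, then*
$$\eta^*(W)\le(1+o(1))\,\mu/\sqrt{2d'}.$$
*The Gaussian key attains this bound.*

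*Proof.* Fix $\theta\in(0,1)$ and let $\eta=(1+\theta)^2\mu/\sqrt{2d'}$. Take $X=\tau\boldsymbol I$, and obtain $X'$ by multiplying the first row by $1+\eta$. Consider
$$T(Y)=(n-1)\sum_j\frac{Y_{1j}^2}{\sum_{i\ge2}Y_{ij}^2}.$$
This statistic ignores column lengths, so we may assume that $W$ is Gaussian. Then $T(XW)=\sum_jb_jg_j^2$, where $b_j=1/(1+\zeta_j)$ and the $(n-1)(1+\zeta_j)$ are independent $\chi^2_{n-1}$ variables, independent of the $g_j$.

W.o.p., $\max_j|\zeta_j|=O(\sqrt{t/n})$ and $\sum_j\zeta_j=O(\sqrt t)$, so $\sum_jb_j=d'+O(t)$. Also $T(X'W)=(1+\eta)^2T(XW)$. Lemma 2(a) gives, w.o.p.,
$$\frac{T(XW)-d'}{\sqrt{2d'}}=Z+O(n^{-1/5}),\qquad \frac{T(X'W)-d'}{\sqrt{2d'}}=Z+\eta\sqrt{2d'}+O(n^{-1/5}).$$
Since $n^{-1/5}=o(\mu)$, a threshold test shows that DP would force $\delta\ge\Delta((1+\theta)\mu)-o(\delta)$. This contradicts Lemma 1. Attainment is shown at the end of Appendix C. ∎

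Any improvement in the leading constant must therefore leave the family considered in [XD21, Theorem 2].

## 3 Optimal Random Transformation

### 3.1 Spectrum and Privacy

From now on keys have rank $k$ almost surely, where $a=k/n\to\alpha\in(0,1]$ and $\alpha$ is fixed. Write the nonzero singular values of $W$ as $e^{x_1},\dots,e^{x_k}$. The *condition number* is the ratio of the largest to the smallest. The *profile* is $\nu_W=\frac1k\sum_i\delta_{x_i}$.

For a probability measure $\nu$ on $\mathbb R$, let $\mathcal C(\nu)=\int\nu(x)^3dx$ if $\nu$ has a density, and $\mathcal C(\nu)=\infty$ otherwise. Put
$$\Lambda(a,q)=a(1-a)+\frac{a^3}{3}\big(1+\pi^2q\big).$$

**Theorem 1 (Given condition number).** *Fix $K\in(1,\infty]$. Under the standing assumptions, the supremum of $\eta^*(W)$ over keys of rank $k$ and condition number at most $K$ is*
$$(1+o(1))\,\frac{\mu}{\sqrt{2n\,\Lambda(\alpha,\,1/\log^2K)}}.$$

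The case $K=\infty$ places no restriction on the key other than its rank.

**Theorem 2 (Given spectrum).** *Fix a probability measure $\nu$ on $\mathbb R$. Under the standing assumptions, every sequence of keys of rank $k$ with $\nu_W\to\nu$ weakly in probability satisfies*
$$\limsup_{n\to\infty}\ \eta^*(W)\,\frac{\sqrt{2n}}{\mu}\le\Lambda(\alpha,\mathcal C(\nu))^{-1/2}.$$
*For some such sequence, the limit exists and equals the right side.*

Among measures on an interval of length $\log K<\infty$, the uniform measure is the unique minimizer of $\mathcal C$, by Hölder's inequality. So if an optimal sequence in Theorem 1 has a limiting profile, that profile is uniform.

### 3.2 Overview of Strategy

Since $X$ is invertible, distinguishing adjacent datasets amounts to distinguishing $W$ from $(\boldsymbol I+\eta uv^T)W$.

**The test.** Stretching a direction $u$ moves the leading left singular vectors of $W$ toward $u$. We detect this with a quadratic form $u^TVu$, where $V$ is a function of the observed matrix. For random $u$, the form has standard deviation proportional to a quantity $\sigma$ that depends on the key. We choose $V$ so that stretching shifts the form by an amount proportional to at least $\sigma^2+\Lambda$. Since $\sigma^2+\Lambda\ge2\sigma\sqrt\Lambda$, the signal-to-noise ratio is bounded below whatever $\sigma$ is.

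**The key.** The Jacobian of the singular value decomposition contains the factor $\prod_{i<j}|\sinh(x_i-x_j)|$. Eigenangles of the circular orthogonal ensemble (COE) repel to the same order, so using them gives a Lipschitz matrix density. The derivative of its logarithm along a change of the data is nearly Gaussian, with variance proportional to $\Lambda$. Integrating this derivative gives the DP bound.

### 3.3 Algorithm Description

Call $\nu$ *regular* if it is supported on a compact interval and has a smooth, strictly positive density on that closed interval. Let $Q:[0,1]\to\mathbb R$ be its quantile function.

---
**Algorithm 1** Key Generation

**Input:** $n$, $k$ and a regular $\nu$.

1. Draw a Haar unitary $R\in\mathbb C^{k\times k}$. Let $e^{2\pi i\xi_j}$, with $\xi_j\in(0,1)$, be the eigenvalues of $R^TR$.
2. Put $d_j=\min(\xi_j,1-\xi_j)$ and $d_*=\min_jd_j$. Continue with probability $\exp(-1/(kd_*))$; otherwise return to step 1.
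3. Put $x_j=Q(\xi_j)$. Draw independent Haar orthogonal matrices $U$ of size $n$ and $U'$ of size $k$.

**Output:** $W=U_{[:,1:k]}\operatorname{diag}(e^{x_1},\dots,e^{x_k})\,U'$.

---

For Theorem 1 we take $\nu$ uniform on $[0,\log K]$, so the singular values are simply $K^{\xi_j}$.

Step 1 samples the COE, whose density is proportional to $\prod_{i<j}|\sin\pi(\xi_i-\xi_j)|$ [Dys62]. By rotation invariance and a union bound, $d_*\ge1/(4k)$ with probability at least $1/2$. Step 2 therefore accepts with probability at least $e^{-4}/2$.

For the test, fix a smoothing scale $s>0$ and define
$$P_s(r)=\frac{s}{\pi(r^2+s^2)},\qquad \ell(r)=\coth r-\frac1r,\qquad f(r)=\ell(r)+\frac{r}{r^2+4s^2}.$$
The functions $\ell$ and $f$ are odd and smooth, and they are bounded together with each of their derivatives.

---
**Algorithm 2** Spectral Distinguisher

**Input:** A unit vector $u$; a matrix $Y$ of rank $k$; parameters $\eta,\epsilon,s$ and $\theta\in(0,1)$.

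1. Compute the log singular values $x_i$ and the left singular vectors $y_i$ of $Y$, for $i\le k$.
2. Put $h_Y=f*\nu_Y$ and $V_Y=\sum_{i\le k}(1+a\,h_Y(x_i))\,y_iy_i^T-a\boldsymbol I$.
3. Put $\sigma_Y^2=\operatorname{tr}(V_Y^2)/n$ and $\Lambda_Y=\Lambda(a,\mathcal C(P_s*\nu_Y))$.
4. Put $\beta=\eta\sqrt{n/2}$, $m_Y=2(1-\theta)\beta\sqrt{\Lambda_Y}$ and $z_Y=\epsilon/m_Y+m_Y/2$.

**Output:** Accept if $\sqrt{n/2}\;u^TV_Yu>z_Y\sigma_Y+\theta\beta\Lambda_Y/2$.

---

## 4 Privacy Analysis

### 4.1 A Spectral Identity

The constants in the two bounds agree because of the following lemma. For a probability measure $\nu$ and a function $h$, write
$$\mathcal M(h)=\iint(h(x)-h(y))\coth(x-y)\,d\nu(x)\,d\nu(y),$$
where the integrand is $h'(x)$ on the diagonal.

**Lemma 3.** *(a) For every probability measure $\nu$, the function $h=f*\nu$ satisfies*
$$\mathcal M(h)-\int h^2d\nu\ \ge\ \frac13+\frac{\pi^2}3\,\mathcal C(P_s*\nu).$$

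*(b) If $\nu$ is regular and $\psi(x)=\mathrm{p.v.}\!\int\coth(x-y)\,d\nu(y)$, then*
$$\int\psi\,d\nu=0,\qquad\int\psi^2d\nu=\frac13+\frac{\pi^2}3\,\mathcal C(\nu).$$

*Proof.* Define $\mathcal M_0$ like $\mathcal M$, with $1/(x-y)$ in place of $\coth(x-y)$. Put $h_1=\ell*\nu$. Since $\ell$ is odd,
$$\mathcal M(h)=\mathcal M_0(h)+2\int hh_1\,d\nu. \tag{2}$$
We first show that
$$\mathcal M_0(h_1)+\int h_1^2\,d\nu=\frac13. \tag{3}$$
The left side is the integral against $\nu^{\otimes3}$ of the continuous function
$$\frac{\ell(x-z)-\ell(y-z)}{x-y}+\ell(x-y)\ell(x-z).$$
For distinct $x,y,z$, its average over permutations of the variables equals that of
$$\coth(x-y)\coth(x-z)-\frac1{(x-y)(x-z)}.$$
The cyclic sum of the first product is $1$, by the addition formula for $\coth$. The cyclic sum of the second is $0$. So the average is $1/3$, and by continuity this holds everywhere. This proves (3).

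Next let $G(z)=\int(z-y)^{-1}d\nu(y)$ and $\nu_s=P_s*\nu$. Write $g(x)=G(x+is)=R_s(x)-i\pi\nu_s(x)$, with $R_s$ real. Moving the contour upward gives $\int g^3dx=0$. The imaginary part of this identity is
$$\int R_s^2\,\nu_s\,dx=\frac{\pi^2}{3}\,\mathcal C(\nu_s)=:\Theta. \tag{4}$$

(a) We have $h=h_1+h_2$ with $h_2(x)=\operatorname{Re}G(x+2is)$. The Poisson formula gives $G(x+2is)^j=(P_s*g^j)(x)$ for $j=1,2$. In particular $h_2=P_s*R_s$, so $\int h_2^2\,d\nu\le\Theta$ by Jensen's inequality.

Taking the divided difference inside the integral that defines $h_2$ gives
$$\mathcal M_0(h_2)=-\operatorname{Re}\int G(z+2is)^2d\nu(z)=\int(\pi^2\nu_s^2-R_s^2)\,\nu_s\,dx=2\Theta.$$
By (2) and (3),
$$\mathcal M(h)-\int h^2d\nu=\frac13+\mathcal M_0(h_2)-\int h_2^2\,d\nu\ge\frac13+\Theta.$$

(b) Here $\psi=h_1+R_0$, where $R_0(x)=\mathrm{p.v.}\!\int(x-y)^{-1}d\nu(y)$. Antisymmetry gives $\int\psi\,d\nu=0$ and $2\int h_1R_0\,d\nu=\mathcal M_0(h_1)$. Hence $\int\psi^2d\nu=\frac13+\int R_0^2\,d\nu$ by (3). Finally, let $s\to0$ in (4), using $\nu_s\to\nu$ and $R_s=P_s*R_0\to R_0$ in $L^3$. ∎

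### 4.2 Leakage of Every Key

**Theorem 3.** *Fix $s>0$, $\theta\in(0,1)$ and $C_0$, and suppose that $n^{-1/30}\le\eta\sqrt n\le C_0$. If a key of rank $k$ is $(\epsilon,\delta)$-DP at sensitivity $\eta$, then*
$$\delta\ \ge\ \mathbb E_W\,\Delta\big((1-\theta)\,\eta\sqrt{2n\Lambda_W}\big)-O(e^{-t}).$$
*The error term is uniform over keys.*

The proof, in Appendix B, analyzes Algorithm 2.

### 4.3 Privacy of the Proposed Key

**Theorem 4.** *Fix a regular $\nu$. For all large $n$ and every $\eta\le1/2$, the key of Algorithm 1 is $(\epsilon,\ \Delta(m)+3e^{\epsilon-t/8})$-DP at sensitivity $\eta$, where*
$$m=\Big(1+\frac Ct\Big)\sqrt{2n\,\Lambda(a,\mathcal C(\nu))}\ \log\frac1{1-\eta}.$$

The proof is in Appendix C. The key does not depend on $\epsilon$, $\delta$ or $\eta$.

### 4.4 Proofs of Theorems 1 and 2

*Converse.* Suppose that $\Pr(\mathcal C(P_s*\nu_W)\ge q)\to1$ for some fixed $s>0$ and finite $q\ge0$. For a small fixed $\theta$, take
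$$\eta=(1+\theta)^3\mu/\sqrt{2n\Lambda(\alpha,q)}.$$
By Lemma 1 this lies in the range of Theorem 3. If the key were DP at this sensitivity, Theorem 3 and Lemma 1 would give
$$\delta\ge(1-o(1))\,\Delta((1+\theta)\mu)-o(\delta)\ge(1+c\theta-o(1))\,\delta.$$
This is false for large $n$. Hence $\limsup\eta^*(W)\sqrt{2n}/\mu\le\Lambda(\alpha,q)^{-1/2}$. It remains to choose $q$.

For Theorem 1 with $K=\infty$, take $q=0$. For finite $K$, the profile lies in an interval of length $\log K$. The kernel $P_s$ has mass at most $\sqrt s$ outside $[-\sqrt s,\sqrt s]$. For $s<1$, Hölder's inequality gives
$$\mathcal C(P_s*\nu_W)\ge\frac{(1-\sqrt s)^3}{(\log K+2\sqrt s)^2}.$$
Let $s\to0$.

For Theorem 2, take any finite $q<\mathcal C(\nu)$. There is an $s$ with $\mathcal C(P_s*\nu)>q$; otherwise weak compactness in $L^3$ would give $\mathcal C(\nu)\le q$. By Fatou's lemma, $\mathcal C(P_s*\cdot)$ is weakly lower semicontinuous. So $\mathcal C(P_s*\nu_W)\ge q$ with probability tending to one. Let $q\uparrow\mathcal C(\nu)$.

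*Achievability.* For regular $\nu$, apply Theorem 4 with
$$\eta=(1+\theta)^{-2}\mu/\sqrt{2n\Lambda(\alpha,\mathcal C(\nu))}.$$
For large $n$ we have $m\le\mu/(1+\theta)$. By Lemma 1, the second privacy parameter is at most $\delta/(1+c\theta)+o(\delta)\le\delta$. Also $\nu_W\to\nu$ in probability, by (10) below.

The uniform density on $[0,\log K]$ proves Theorem 1 for finite $K$. Letting $K\to\infty$ proves the remaining case.

If $\mathcal C(\nu)<\infty$, then $\nu$ is a limit in $L^1\cap L^3$ of regular densities: convolve with a narrow Gaussian, restrict to a long interval and normalize. A diagonal sequence then proves Theorem 2. If $\mathcal C(\nu)=\infty$, the converse already shows that the limit is zero. ∎

## 5 Comparison and Private Covariance Release

**Gaussian Keys:** An $n\times d'$ Gaussian key has limiting condition number $K$ when $d'/n\to((K+1)/(K-1))^2$ [BY93]. By Proposition 1, this ratio plays the role of $\Lambda$ for that key. Table 1 evaluates the two formulas.

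Table 1: **Limiting Constants at Rank $n$**

| Condition number $K$ | 2 | 10 | 100 | $1.15\times10^4$ | $\infty$ |
|---|---|---|---|---|---|
| Gaussian key, $d'/n$ | 9.00 | 1.49 | 1.04 | 1.00 | 1 |
| Optimal key, $\Lambda$ | 7.18 | 0.95 | 0.49 | 0.37 | 1/3 |
| Gain in tolerance | 1.12 | 1.25 | 1.46 | 1.64 | $\sqrt3$ |

The value $1.15\times10^4$ is the rejection threshold used in [XD21]. The optimal key is square, whereas the Gaussian key needs extra columns to be well conditioned.

For every $K$ the gain lies between $\sqrt{12}/\pi$ and $\sqrt3$. This follows from $y^{-2}+2/3\le\coth^2y\le y^{-2}+1$ at $y=\frac12\log K$. Moreover, $\Lambda=1$ at $K=e^{\pi/\sqrt2}<9.23$. This constant condition number thus matches the privacy of the square Gaussian key, whose condition number is of order $n$ [Ede88].

**Independent Entries and Their Inverses:** Consider a square key with i.i.d. entries from a fixed continuous, centered law of finite variance. After scaling, which does not affect privacy, its singular values follow the quarter-circle law. The limiting profile has
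$$\mathcal C(\nu)=\pi^{-3}\int_0^2r^2(4-r^2)^{3/2}dr=2/\pi^2,$$
so $\Lambda=1$. Inverting the key reflects the profile and preserves $\mathcal C$. By Theorem 2, neither key beats the square Gaussian key asymptotically. This covers the inverse of a uniform matrix, which is Approach 1 of [XD21].

**Covariance Release:** Let $\Sigma\succeq\lambda\boldsymbol I$ be the $n\times n$ Gram matrix of any number of samples of norm at most one. Two such matrices are adjacent if they differ by adding or removing one sample. Up to transposition, a Gaussian sketch of the samples has the law of $\Sigma^{1/2}W$ with $W$ Gaussian. The Gaussian sampling mechanism of [AKT+23] has the same form.

**Corollary 1.** *Fix $K\in(1,\infty)$. Consider the mechanisms $\Sigma\mapsto Y=\Sigma^{1/2}W$, where $W$ is a key of rank $n$ and condition number at most $K$. Under the standing assumptions, the infimum of the $\lambda$ for which one of them is $(\epsilon,\delta)$-DP is*
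$$(1+o(1))\,\frac1\mu\sqrt{\frac n6\Big(1+\frac{\pi^2}{\log^2K}\Big)}.$$
*Algorithm 1 attains this value, and its output always satisfies $\Sigma\preceq YY^T\preceq K^2\Sigma$.*

*Proof.* The proof of Theorem 3 only compares $W$ with $(\boldsymbol I+\eta uu^T)W$. These pairs arise from $\lambda\boldsymbol I$ and $\lambda\boldsymbol I+cuu^T$, with $c\le1$, for every $\eta\le\sqrt{1+1/\lambda}-1$.

Conversely, adjacent matrices satisfy $\Sigma'^{1/2}=\Sigma^{1/2}(\boldsymbol I\pm yy^T)^{1/2}U_0$, with $\|y\|^2\le1/\lambda$ and $U_0$ orthogonal. The law of the key in Algorithm 1 is unchanged by $U_0$. The middle factor is a rank-one perturbation of $\boldsymbol I$ of norm at most $(1+o(1))/(2\lambda)$, so Theorem 4 applies.

Both directions therefore give $1/(2\lambda)=(1+o(1))\,\mu/\sqrt{2n\Lambda(1,1/\log^2K)}$. ∎

At equal distortion, this lowers the eigenvalue bound required by Gaussian sketching by the factors in Table 1.

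## 6 Related Works

**Privacy from Random Projection:** Blocki et al. [BBDS12] showed that Gaussian projection is private when the least singular value of the data is large. Sheffet [She19] refined the analysis, and Lev et al. [LSS+25] gave a tight Rényi DP curve. Hu et al. [HDSS26] study related projections for low-rank adaptation, and Ding et al. [DWMC22] combine orthogonal masks with additive noise. These works analyze particular distributions. We know of no published optimization over all data-independent multiplicative keys.

**Limits of Data Encoding:** Carlini et al. [CDG+21] and Xiao, Suh and Devadas [XSD24] prove impossibility results for learnable encodings in general. Cohen, D'Oliveira and Sprintson [CDS26] bound the DP of every additive low-rank mask over a finite field. These results concern other models and do not determine the tolerance studied here.

**Techniques:** Several ingredients come from earlier work.

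- Up to a constant, $\mathcal C(\nu)$ is Voiculescu's free Fisher information [Voi93]. Identity (4) and the smoothing argument in Lemma 3(a) are from that theory; see [MS17, Chapter 8].
- Dong, Su and Zhang [DSZ21] relate Fisher information to Gaussian DP for additive noise.
- The differential inequality in Appendix C follows the method of shift inequalities [Bob99].

Our contribution is the two optimality theorems, together with the key and the test that prove them.

## 7 Conclusion

For square data and data-independent linear keys of rank proportional to the dimension, we have determined the best $(\epsilon,\delta)$-DP guarantee to leading order. This holds for every condition number and every limiting spectrum. Changing the radial law of independent columns gains nothing. At full rank, shaping the singular values gains up to a factor of $\sqrt3$ over the square Gaussian key, and no key gains more.

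The results are asymptotic, and we have not optimized the exponents in the error terms. They give no numerical guarantee at a particular dimension, and they do not cover nonlinear or data-dependent transformations.

## A Proof of Lemma 2

(a) Write $g_i=\mathsf B_i(1)$ for independent Brownian motions $\mathsf B_i$. The martingale $(2N)^{-1/2}\sum_ib_i(\mathsf B_i(r)^2-r)$ has quadratic variation
$$T=\frac2N\sum_ib_i^2\int_0^1\mathsf B_i(r)^2dr$$
at time one. The integrals are independent and subexponential, with mean $1/2$. By Bernstein's inequality, w.o.p. $|T-\sigma^2|\le\rho:=CM^2\sqrt{t/n}$.

By the Dambis–Dubins–Schwarz theorem, the value of the martingale at time one is $\mathsf B(T)$ for a Brownian motion $\mathsf B$. W.o.p., $\mathsf B$ oscillates by $O(\sqrt{\rho t})=O(Mn^{-1/5})$ on the deterministic window of radius $\rho$ around $\sigma^2$. Take $Z=\mathsf B(\sigma^2)/\sigma$. The case $\sigma=0$ is trivial.

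(b) We may take $B$ diagonal. Write
$$\tfrac12(uv^T+vu^T)=\lambda_+e_+e_+^T-\lambda_-e_-e_-^T,$$
with $e_\pm$ orthonormal and $\lambda_\pm=(1\pm u^Tv)/2$.

Let $g,g'$ be independent standard Gaussian vectors. Realize $U^Te_+=g/\|g\|$ and $U^Te_-=\tilde g/\|\tilde g\|$, where $\tilde g=g'-\kappa g$ and $\kappa=g^Tg'/\|g\|^2$. By Bernstein's inequality, the following hold w.o.p.:

- $\kappa=O(\sqrt{t/n})$;
- $\|g\|^2$ and $\|\tilde g\|^2$ are $n+O(\sqrt{nt})$;
- $g^TBg$, $g^TBg'$ and $g'^TBg'$ are $O(M\sqrt{nt})$.

Hence
$$n\,v^TUBU^Tu=\lambda_+\,g^TBg-\lambda_-\,g'^TBg'+O(Mt).$$
Divide by $\sqrt{2n}$ and apply (a) independently to the two forms. Since $\lambda_+^2+\lambda_-^2=\varrho^2$, the claim follows. ∎

## B Proof of Theorem 3

**Step 1: Reduction to a fixed key.** For a unit vector $u$, let $X$ be $\tau$ times an orthogonal matrix with first row $u^T$. Then $X'=X(\boldsymbol I+\eta uu^T)$ is an adjacent dataset. Multiplying the output by $X^{-1}$ gives $W$ or $W'=(\boldsymbol I+\eta uu^T)W$.

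Let $\mathcal A_u$ be the acceptance set of Algorithm 2. Averaging the DP inequality over uniform $u$ gives
$$\delta\ge\mathbb E_W\big[\Pr_u(W'\in\mathcal A_u)-e^\epsilon\Pr_u(W\in\mathcal A_u)\big]. \tag{5}$$

Fix $W$, and drop the subscript $W$ from $\nu,h,V,\sigma,\Lambda,m,z$. All constants below are independent of $W$. Since $f$ is odd, $\int h\,d\nu=0$. Therefore
$$\operatorname{tr}V=0,\qquad\|V\|\le C,\qquad\sigma^2=a(1-a)+a^3\int h^2d\nu,\qquad c\le\Lambda\le C.$$

**Step 2: The effect of stretching.** Let $W_r=e^{ruu^T}W$, so that $W'=W_{r_0}$ with $r_0=\log(1+\eta)$. Let $x_i(r)$ and $y_i(r)$ be the log singular values and left singular vectors of $W_r$. Put $w_i=(u^Ty_i)^2$ and $w_0=1-\sum_{i=1}^kw_i$. Let $\omega_r$ be the probability measure with mass $w_i$ at $x_i$ and mass $w_0$ at an isolated point $-\infty$.

For a function $H$ on $\mathbb R\cup\{-\infty\}$, define the symmetric kernel
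$$\mathcal DH(x,y)=(H(x)-H(y))\coth(x-y).$$
We set $\mathcal DH(x,x)=H'(x)$, $\mathcal DH(x,-\infty)=H(x)-H(-\infty)$ and $\mathcal DH(-\infty,-\infty)=0$. Since $|\coth r|\le1+1/|r|$, we have $|\mathcal DH|\le2\|H\|_\infty+\|H'\|_\infty$.

The matrix $A=W_rW_r^T$ satisfies $\dot A=uu^TA+Auu^T$. Where its nonzero eigenvalues are simple, first-order perturbation theory gives
$$\dot x_i=w_i,\qquad\dot w_i=2w_i\Big(w_0+\sum_{j\ne0,i}w_j\coth(x_i-x_j)\Big).$$
Consequently,
$$\frac d{dr}\int H\,d\omega_r=\iint\mathcal DH\,d\omega_r\,d\omega_r.$$

Take $H=1+ah$ on $\mathbb R$ and $H(-\infty)=0$, keeping $h=h_W$ fixed as $r$ varies. For real $x,y$,
$$\mathcal DH(x,y)=(H(x)-H(y))\,\ell(x-y)+\int_0^1H'(y+p(x-y))\,dp.$$
So $\mathcal DH$ and its first derivatives are bounded. Applying the same differentiation rule in each variable shows that $\int H\,d\omega_r$ has a bounded second derivative. Thus
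$$\int H\,d\omega_{r_0}-\int H\,d\omega_0=\eta\iint\mathcal DH\,d\omega_0\,d\omega_0+O(\eta^2),\qquad\sum_i|x_i(r_0)-x_i(0)|\le\eta. \tag{6}$$

Multiple eigenvalues cause no difficulty. If the nonzero eigenvalues are simple at $r=0$, then by analyticity they are simple at all but finitely many $r\le r_0$. The integrals above are continuous in $r$, so (6) holds. The general case follows by continuity in $W$ among matrices of rank $k$, with $H$ fixed.

The second part of (6) implies
$$\|h_{W'}-h\|_\infty=O(\eta/n),\qquad|\Lambda_{W'}-\Lambda|=O(\eta/n),\qquad|\sigma_{W'}-\sigma|=O(\eta/\sqrt n). \tag{7}$$
Since $u^TVu=\int H\,d\omega_0-a$, we obtain
$$u^TV_{W'}u-u^TVu=\eta\iint\mathcal DH\,d\omega_0\,d\omega_0+O(\eta^2+\eta/n).$$

**Step 3: A random direction.** Work in an eigenbasis of $WW^T$, and put $x_i=-\infty$ for $i>k$. The double integral equals $\sum_{i,j\le n}\mathcal DH(x_i,x_j)u_i^2u_j^2$, which is an $O(1)$-Lipschitz function of $u$ on the sphere. Its mean is within $O(1/n)$ of
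$$\frac1{n^2}\sum_{i,j}\mathcal DH(x_i,x_j)=a^3\mathcal M(h)+2a(1-a)\ \ge\ \sigma^2+\Lambda,$$
where the inequality is Lemma 3(a). By concentration on the sphere, w.o.p. the function is within $O(\sqrt{t/n})$ of its mean.

Apply Lemma 2(b) with $v=u$, and note that $n^{-1/5}=o(\beta)$. W.o.p.,
$$\sqrt{n/2}\;u^TVu=\sigma Z+o(\beta),\qquad\sqrt{n/2}\;u^TV_{W'}u\ge\sigma Z+\beta(\sigma^2+\Lambda)-o(\beta). \tag{8}$$

**Step 4: The decision.** We have $z=O(1/\beta)$. By (7), the thresholds used by Algorithm 2 on $W$ and on $W'$ differ by $O(1/n)=o(\beta)$. The inequality of arithmetic and geometric means gives
$$\beta(\sigma^2+\Lambda)\ge\sigma m+\theta\beta\Lambda.$$
Suppose that (8) holds and $n$ is large. Then $W$ is accepted only if $Z>z$, and $W'$ is accepted whenever $Z\ge z-m$. Both statements remain true if $\sigma=0$.

The bracket in (5) is therefore at least
$$\Phi(m-z)-e^\epsilon\Phi(-z)-O(e^{-t})=\Delta(m)-O(e^{-t}).$$
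Since $m=(1-\theta)\eta\sqrt{2n\Lambda}$, the theorem follows. ∎

## C Proof of Theorem 4

Adjacent datasets satisfy $X'=X(\boldsymbol I+pq^T)$ for vectors with $\|p\|\|q\|\le\eta$. We have $\boldsymbol I+pq^T=e^E$, where
$$E=\frac{\log(1+q^Tp)}{q^Tp}\,pq^T=\eta'uv^T.$$
Here $u,v$ are unit vectors, $0\le\eta'\le\log\frac1{1-\eta}$, and the fraction is read as $1$ if $q^Tp=0$. It suffices to compare $W$ with $e^EW$. Write $\Lambda=\Lambda(a,\mathcal C(\nu))$.

**Step 1: The score.** In singular value coordinates, Lebesgue measure on $\mathbb R^{n\times k}$ is Haar measure in the singular vectors times a multiple of
$$\prod_{i<j}|e^{2x_i}-e^{2x_j}|\prod_ie^{(n-k+1)x_i}\,dx\ \propto\ e^{n\sum_ix_i}\prod_{i<j}|\sinh(x_i-x_j)|\,dx.$$
So $W$ has density
$$\mathcal P(W)\propto\exp\Big(-n\sum_ix_i-\frac1{kd_*}\Big)\prod_i\nu(x_i)\prod_{i<j}\frac{\sin\pi(\xi_i-\xi_j)}{\sinh(x_i-x_j)}$$
when all $x_i$ lie in the interior of the support of $\nu$, and zero otherwise. Each pair factor is smooth, and $e^{-1/(kd_*)}$ vanishes at the boundary. Hence $\mathcal P$ is Lipschitz with compact support.

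For a measurable set $\mathcal A$, put $y(r)=\Pr(e^{rE}W\in\mathcal A)$. Differentiating the density of $e^{rE}W$ gives
$$y'(r)=\mathbb E\big[S\,\mathbf 1\{e^{rE}W\in\mathcal A\}\big],\qquad S=-\langle\nabla\log\mathcal P(W),EW\rangle-k\operatorname{tr}E.$$
In particular $\mathbb ES=0$.

The derivative of $x_i$ in the direction $EW$ is $U_i^TEU_i$, where $U_i$ is the $i$-th column of $U$. Therefore
$$S=n\eta'\,v^TUBU^Tu,\qquad B=\operatorname{diag}(1+a\gamma_1,\dots,1+a\gamma_k,0,\dots,0)-a\boldsymbol I, \tag{9}$$
where
$$k\gamma_i=\sum_{j\ne i}\phi(\xi_i,\xi_j)-\frac{\nu'(x_i)}{\nu(x_i)}+\frac{\partial}{\partial x_i}\frac1{kd_*},$$
$$\phi(\xi,\xi')=\coth(Q(\xi)-Q(\xi'))-\frac{\pi\cot\pi(\xi-\xi')}{Q'(\xi)}.$$
The matrix $B$ depends only on $\xi_1,\dots,\xi_k$, so it is independent of $U$.

**Step 2: The spectrum of $B$.** Let $D=\sup_{0\le r\le1}\big|k^{-1}\#\{j:\xi_j\le r\}-r\big|$. We claim that w.o.p.
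$$D\le5t/k,\qquad d_*\ge1/(kt). \tag{10}$$
The rejection step gives $\Pr(1/(kd_*)>b)\le2e^{4-b}$ for all $b>0$, which proves the second inequality. It increases probabilities by a factor of at most $2e^4$, so the first inequality may be checked for the COE.

We use two known facts.

- Superpose two independent COE samples of size $k$ and keep alternate points, choosing the parity by a fair coin. The result has the law of the eigenangles of a Haar unitary of size $k$ [Dys62, Gun62].
- The number $N$ of these unitary eigenangles in an arc of relative length $r$ is distributed as a sum of independent Bernoulli variables, with mean $kr$ and variance at most $1+\log k$ [MM13].

If $N_1,N_2$ are the two COE counts in the arc, then $|N_1+N_2-2N|\le1$. Independence and Bernstein's inequality give
$$\Pr(N_1-kr\ge4t+1)^2\le\Pr(N-kr\ge4t)\le e^{-4t}$$
for large $n$. The lower tail is bounded in the same way. A union bound over $r\in\{1/k,\dots,1\}$ proves (10).

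Assume (10), and write $d(\xi)=\min(\xi,1-\xi)$. The poles of $\phi$ at $\xi=\xi'$ cancel. Separating the two remaining poles of the cotangent gives
$$\phi(\xi,\xi')=\phi_0(\xi,\xi')-\frac1{Q'(\xi)}\Big(\frac1{\xi-\xi'-1}+\frac1{\xi-\xi'+1}\Big),$$
with $\phi_0$ smooth on $[0,1]^2$. So $\phi(\xi,\cdot)$ has supremum and total variation $O(1/d(\xi))$.

Its integral $\Psi(\xi)=\int_0^1\phi(\xi,\xi')\,d\xi'$ satisfies $|\Psi|=O(\log(1/d))$ and $|\Psi'|=O(1/d)$. The principal value of the cotangent over a period is zero. Hence $\Psi=\psi\circ Q$, with $\psi$ as in Lemma 3(b).

Koksma's inequality states that $|k^{-1}\sum_jF(\xi_j)-\int_0^1F|$ is at most $D$ times the total variation of $F$. We apply it twice.

First, take $F=1/d$, $\Psi$ and $\Psi^2$, each set to zero where $d<1/(kt)$. By Lemma 3(b),
$$\frac1k\sum_i\frac1{d_i}=O(t^2),\qquad\sum_i\Psi(\xi_i)=O(t^2),\qquad\frac1k\sum_i\Psi(\xi_i)^2=\frac{1+\pi^2\mathcal C(\nu)}3+O(t^2/k).$$

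Second, take $F=\phi(\xi_i,\cdot)$. This shows that $\gamma_i-\Psi(\xi_i)=O(t/(kd_i))$, apart from an extra $O(t^2)$ at the single index that attains $d_*$. These errors are each $O(t^2)$, and their absolute values sum to $O(t^3)$. Their mean square is thus $O(t^5/k)=O(n^{-2/3})$.

Substituting in (9) gives
$$\|B\|=O(t^2),\qquad\operatorname{tr}B=O(t^3),\qquad\operatorname{tr}(B^2)/n=\Lambda+O(n^{-1/3}).$$
Now apply Lemma 2(b), conditionally on $\xi$, to $B-(\operatorname{tr}B/n)\boldsymbol I$. Since $t^2n^{-1/5}=1/t$, there is a standard normal $Z$ such that w.o.p.
$$S=\eta'\sqrt{2n\Lambda}\,\big(\varrho Z+O(1/t)\big),\qquad 0\le\varrho\le1. \tag{11}$$

On the whole probability space, $|S|\le Cn/d_*^2$, and $\mathbb E\,d_*^{-4}=O(n^4)$. So $\mathbb ES^2$ is bounded by a polynomial in $n$.

**Step 3: From the score to privacy.** Let $J(p)=\varphi(\Phi^{-1}(p))$. This function is concave and symmetric about $1/2$, and $J(p)\ge\frac12\min(p,1-p)$. Every event $\mathcal E$ of probability $p$ satisfies $|\mathbb E[Z\mathbf 1_{\mathcal E}]|\le J(p)$.

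Use (11), and bound the contribution of its failure event by the Cauchy–Schwarz inequality. For $p\le1/2$, with $m$ as in the theorem, this gives
$$|\mathbb E[S\mathbf 1_{\mathcal E}]|\le m\,J(p)+\zeta^2,\qquad\zeta=e^{-t/8}.$$
Since $\mathbb ES=0$, passing to the complement gives the same bound for $p>1/2$. Hence $y'\le mJ(y)+\zeta^2$.

Put $\tilde y=\zeta+(1-2\zeta)y$. Then $J(\tilde y)\ge J(y)$ and $J(\tilde y)\ge\zeta/2$, so
$$\frac d{dr}\Phi^{-1}(\tilde y)=\frac{\tilde y'}{J(\tilde y)}\le m+2\zeta.$$
Integrating over $[0,1]$ and using (1) gives $\tilde y(1)\le e^\epsilon\tilde y(0)+\Delta(m+2\zeta)$. Finally, $|\tilde y-y|\le\zeta$ and $\Delta'\le1/2$, so
$$y(1)\le e^\epsilon y(0)+\Delta(m)+3e^\epsilon\zeta.$$
This proves Theorem 4. ∎

**The Gaussian key.** For an $n\times d'$ standard Gaussian key, the score in Step 1 is
$$S=\eta'\big[\lambda_+(\|W^Te_+\|^2-d')-\lambda_-(\|W^Te_-\|^2-d')\big],$$
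with $\lambda_\pm$ and $e_\pm$ as in Appendix A. The two squared norms are independent $\chi^2_{d'}$ variables. Lemma 2(a) gives (11) with $d'$ in place of $n\Lambda$. Step 3 and Lemma 1 then show that the Gaussian key attains the bound in Proposition 1. ∎
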